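\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cL}{\mathcal{L}}

\title{Scheduling Unit-Time Jobs on Many Machines\\ with Many Calibration Types and Activation Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bender et al.\ (SPAA 2013) introduced a scheduling model in which a machine can run a job only if it has been calibrated recently. Angel et al.\ extended it with calibration types of different lengths and costs, and with an activation length during which the machine is unavailable. They solved the case of unit-time jobs on one machine and asked about several machines. We answer this question for unit-time jobs on $m$ identical machines, where $m$, the number of types and all lengths and costs are part of the input. For instantaneous calibrations we give a polynomial-time approximation scheme. For an arbitrary activation length, common to all types, the scheme uses at most $(1+\varepsilon)m$ machines and pays at most $1+\varepsilon$ times the optimum for $m$ machines. For every fixed $m$ it gives an exact polynomial-time algorithm with no extra machine. Unless P${}={}$NP, neither relaxation can be dropped in general: the problem with instantaneous calibrations is strongly NP-hard, and with an activation length it is strongly NP-complete even to decide whether $m$ machines suffice.
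\end{abstract}

\section{Introduction}

\citet{bender} introduced scheduling with calibrations to model the Integrated Stockpile Evaluation program, where a test is trusted only if it runs on a recently calibrated machine, and where calibrations are expensive. Their model has one kind of calibration, which takes no time. \citet{angel} removed both restrictions on a single machine. We study their model on parallel machines.

The input consists of $m$ identical machines, $n$ unit-time jobs, $K$ calibration types and an integer \emph{activation length} $\lambda\ge0$. Time is divided into unit slots, and slot $t$ is $[t,t+1)$. Job $j$ has an integer release time $r_j$ and an integer deadline $d_j$, and must be executed in a slot of its window $[r_j,d_j)$. Type $i$ has an integer length $T_i\ge1$ and a rational cost $f_i>0$. A calibration of type $i$ blocks its machine for $\lambda$ slots. The machine can then execute jobs during the next $T_i$ slots, or until it is recalibrated, which is allowed at any integer time. Machines are initially uncalibrated. We look for a schedule of all jobs with minimum total calibration cost, and we denote this cost by $\OPT$. Numbers are encoded in binary.\footnote{If calibrations may not begin before time $0$, replace $r_j$ by $\max\{r_j,\lambda\}$. This suffices because a calibration can always be postponed until its activation ends just before its first job.}

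For $K=1$ and $\lambda=0$, \citet{bender} gave an optimal algorithm for one machine and a $2$-approximation for many machines. In the same setting, \citet{chen19,chen24} gave a polynomial-time algorithm for a constant number of machines and a polynomial-time approximation scheme (PTAS) for an arbitrary number. For arbitrary $K$ and $\lambda$, \citet{angel} gave a polynomial-time dynamic program for $m=1$, and they closed their paper by asking about more machines. These are the results closest to ours. To our knowledge, no approximation scheme was known for parallel machines with several types, even for $\lambda=0$.

Other variants have also been considered. Jobs of arbitrary length were studied without preemption by \citet{fineman}, and with several types on one machine by \citet{angel} and \citet{chen20}. \citet{chenzhang} studied an online version with one type and an activation length. Flow time and throughput objectives were treated by \citet{chau17,chau19}. The related problem of power-down scheduling, where a working period costs its length plus a constant, is polynomial for unit-time jobs on one machine \citep{baptiste} and on many machines \citep{demaine}.

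\paragraph{Our contributions.}
Our main result, proved in Section~\ref{sec:ptas}, allows $m$, $K$ and $\lambda$ to be arbitrary at the same time. Running times omit a factor polynomial in the input length.

\begin{theorem}\label{thm:main}
Consider unit-time jobs on $m$ identical machines, with $K$ calibration types and a common activation length $\lambda$.
\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1/2]$, in time $(nK)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ one can find a schedule on at most $(1+\varepsilon)m$ machines, or report correctly that there is none on $m$ machines. If the instance is feasible on $m$ machines, the schedule costs at most $(1+\varepsilon)\OPT$.
\item[(ii)] If $\lambda=0$, this schedule uses only $m$ machines, so the problem has a PTAS.
\item[(iii)] For every $\lambda$, the problem on $m$ machines can be solved exactly in time $(nK)^{O(m\log(2m))}$.
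\end{enumerate}
\end{theorem}

We first show that both relaxations in (i) are needed. In Section~\ref{sec:types} we prove that the problem with many types is strongly NP-hard for $\lambda=0$, and has no fully polynomial scheme unless P${}={}$NP. In Section~\ref{sec:activation} we prove that with an activation length, feasibility is strongly NP-complete even for one type. In that case no polynomial-time algorithm restricted to $m$ machines achieves any approximation ratio, unless P${}={}$NP.

As in \citet{baptiste} and \citet{angel}, our dynamic program cuts the time line at the job with the latest deadline. The difficulty is that up to $m$ calibrations of many types cross each cut. Grouping similar calibrations, in the spirit of linear grouping \citep{vega}, leaves logarithmically many groups. Each group needs logarithmically many bits, which gives only quasi-polynomial time. We construct a near-optimal solution in which all the groups at a cut are described by $O_\varepsilon(\log(nK))$ bits \emph{in total}. This rests on three properties.
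\begin{itemize}
\item The sizes of the groups are almost monotone in the cost of their type.
\item Almost every group is aligned to a grid whose step is the length of a much cheaper type. The numbers of possible positions then form a telescoping product.
\item Very long calibrations, for which this product would still be too large, are almost nested. They can be separated first.
\end{itemize}
Alignment creates new calibrations, and each of them blocks a machine for $\lambda$ slots. A charging argument shows that $\varepsilon m$ extra machines absorb them, even if $\lambda$ is much larger than the calibration lengths.

\section{Many machines and many calibration types}\label{sec:types}

In this section calibrations are instantaneous.

\begin{prop}
For unit-time jobs, with $m$ and $K$ part of the input, minimizing the calibration cost is strongly NP-hard, even if $\lambda=0$ and $f_i=T_i$ for every type.
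\end{prop}

We reduce from \textsc{3-Partition}, which is strongly NP-hard \citep{garey}. We are given positive integers $\alpha_1,\dots,\alpha_{3q}<V$ with sum $qV$, and we ask whether they can be divided into $q$ triples of sum $V$.

\begin{proof}
Let $P=(q+1)V$, $H=3qP$ and $m=3q$. For $z=0,\dots,q-1$, create a type of length and cost $H-zP$, and create $(3z+3)P-V$ jobs whose window is the \emph{zone} $[zP,(z+1)P)$. For every $i$ and every slot $t\in[qP,H+\alpha_i)$, create a job with window $[t,t+1)$. Let $n$ be the number of jobs. We show that the triples exist if and only if some schedule costs at most $n$.

Given the triples, let machine $i$ work throughout $[zP+\alpha_i,H+\alpha_i)$, where $z$ is the index of the triple containing $\alpha_i$. Zone $z$ then offers exactly $3zP+3P-V$ places. All jobs fit and no calibrated slot is wasted, so the cost is $n$.

Conversely, in a schedule of cost at most $n$, every calibration executes a job in each slot of its full length. It therefore lies in $[0,H+V)$. Its length is at least $(2q+1)P$, so it contains slot $qP$. Hence there are exactly $3q$ calibrations, and the jobs with one-slot windows force their ends to be the numbers $H+\alpha_i$. If the calibration ending at $H+\alpha_i$ has type $z$, it starts at $zP+\alpha_i$. Let $U_z$ be the set of such $i$. If $U_0,\dots,U_{z-1}$ are triples, counting the jobs of zone $z$ gives $\sum_{i\in U_z}(P-\alpha_i)=3P-V$. Since $P>qV$, the set $U_z$ is a triple of sum $V$. The claim follows by induction on $z$.
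\end{proof}

The costs in this reduction are polynomially bounded integers. So there is no fully polynomial approximation scheme unless P${}={}$NP.

\section{Many machines and activation length}\label{sec:activation}

With an activation length, the problem is hard even if costs are ignored.

\begin{prop}
For unit-time jobs and one calibration type, with $m$, $\lambda$ and the calibration length part of the input, deciding whether a feasible schedule exists is strongly NP-complete.
\end{prop}

We reduce from \textsc{One-in-Three 3SAT} without negations, which is NP-complete \citep{garey}. We are given $N$ ordered triples of Boolean variables, called clauses, and we ask for an assignment that makes exactly one variable of each clause true. By adding rotated copies of the clauses, we may assume that every variable is the first variable of some clause.

\begin{proof}
Membership in NP is clear. Let $\lambda=3N$ and $m=4N$, and let the calibration length be $T=2\lambda+1$. A \emph{period} consists of $T+\lambda$ slots, to which we give the offsets $-1,0,\dots,3\lambda-1$. A \emph{hole} is an interval $[v,v+\lambda)$ of offsets.

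\emph{Patterns.} For $x,y\in\{0,1\}^N$, the \emph{pattern} $(x,y)$ consists of the $m$ holes that start at
\[
3i+1-x_i,\quad 3i+1+x_i,\quad \lambda+3i+1-y_i,\quad \lambda+3i+1+y_i\qquad(0\le i<N).
\]
All patterns have the same sum of starts. For $0\le t<\lambda$, let $A(t)$ and $A'(t)$ count the starts in $[0,t]$ and in $[\lambda,\lambda+t]$. The number $H(\cdot)$ of holes that contain an offset satisfies
\[
H(t)=A(t),\qquad H(\lambda+t)=2N-A(t)+A'(t),\qquad H(2\lambda+t)=2N-A'(t).
\]
At $3i,3i+1,3i+2$ the function $A$ takes the values $2i+x_i$, $2i+2-x_i$, $2i+2$. The same holds for $A'$ with $y_i$.

Divide the period into the \emph{blocks} $\{-1\}$, $\{3a,3a+1\}$ and $\{3a+2\}$, for $0\le a<\lambda$. The sum of $H$ over a block does not depend on the pattern. Conversely, any $m$ holes with starts in $[0,2\lambda)$ and with these block sums form a pattern. Indeed, the blocks in $[0,\lambda)$ force the non-decreasing function $A$ to have the form above, and the blocks in $[2\lambda,3\lambda)$ then do the same for $A'$.

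Give the three variable occurrences $o$ of clause $i$ the positions $\pi(o)=3i+1$, $\lambda+3i+1$, $2\lambda+3i+1$, and the values $\val(o)=x_i$, $y_i-x_i$, $1-y_i$, respectively. These values add up to $1$. By the formulas above, $\sum_{t<\pi(o)}H(t)-\val(o)$ does not depend on the pattern.

\emph{Jobs.} The horizon consists of $R$ consecutive periods: a first one, a last one, and between them two adjacent periods for every ordered pair $(o,o')$ of occurrences of the same variable. There are three kinds of jobs.
\begin{itemize}
\item Every block $U$ of the first and of the last period is the window of $\sum_{t\in U}(m-H(t))$ jobs. This gives $mT$ jobs in each of the two periods.
\item For a pair $(o,o')$, take the window that begins at offset $\pi(o)$ of its first period and ends just before offset $\pi(o')$ of its second period. If one pattern is used in both periods, the sum of $m-H$ over this window is $\gamma+\val(o)-\val(o')$, where $\gamma\in[0,2mT]$ does not depend on the pattern. Create $\gamma$ jobs with this window.
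\item Add jobs whose window is the whole horizon, until there are $RmT$ jobs.
\end{itemize}
All numbers are polynomial in $N$.

Suppose that a satisfying assignment exists. Choose the pattern in which every occurrence has the value of its variable. Give each machine one hole, and calibrate it during this hole in every period, including the period before the horizon. The first two kinds of jobs exactly fill their windows, and the third kind fills the remaining places.

Conversely, consider a feasible schedule. A machine executes at most $T$ jobs in a period, because using two calibrations costs it $\lambda$ slots. Hence every machine executes exactly $T$ jobs in every period. In the first and in the last period, every machine works at offsets $-1$ and $3\lambda-1$, since $H$ vanishes there. It must be recalibrated in between, so its idle slots are exactly one activation, which is a hole with start in $[0,2\lambda)$. These two periods contain only their block jobs, so in each of them the holes form a pattern.

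Suppose that the idle slots of a machine in some period form an activation that starts at offset $v<2\lambda$. The machine works in the last slot of this period. Its calibration covers at most the offsets $-1,\dots,v-1$ of the next period, which are fewer than $T$. So the next period contains a complete activation. This activation accounts for all idle slots of that period, and thus starts at an offset at most $v$. By induction the starts never increase. They have the same sum in the first and in the last period, so the same pattern is used throughout.

The jobs of the pair $(o,o')$ now give $\val(o)\ge\val(o')$. Hence all occurrences of a variable have the same value. This value is some $x_i$, so it lies in $\{0,1\}$. Since the values in each clause add up to $1$, we obtain a satisfying assignment.
\end{proof}

\section{Many machines, many calibration types and activation length}\label{sec:ptas}

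We now prove Theorem~\ref{thm:main}. We may assume that $n\ge2$, $m\le n$ and $d_1\le\dots\le d_n$. Whenever we refer to an optimal schedule, the instance is assumed to be feasible on $m$ machines.

\subsection*{Plans and relevant times}

We first remove the machines from the description of a solution.

\begin{definition}
A \emph{piece} is an interval $I=[s,e)$ with integer endpoints and $1\le e-s\le\max_iT_i$. It contains the slots $s,\dots,e-1$, and its cost is $f(I)=\min\{f_i:T_i\ge e-s\}$. It \emph{crosses} time $w$ if $s<w<e$, and it is \emph{long} if $e-s>n$.

A \emph{plan} $x$ is a finite family of pieces with non-negative weights, in which an interval may appear several times. It is \emph{integral} if the weights are integers. Its cost is the weighted sum of the costs of its pieces. Its \emph{coverage} $c_x(t)$ is the weight of the pieces containing slot $t$. Its \emph{occupancy} $o_x(t)$ is the weight of the pieces meeting $Z_t=\{t,\dots,t+\lambda\}$.

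A \emph{timetable} assigns to every job a slot of its window. A plan $x$ \emph{carries} a timetable if every slot $t$ receives at most $\min\{m,c_x(t)\}$ jobs.
\end{definition}

\begin{prop}\label{prop:plans}
(a) A schedule on $m$ machines gives a plan of no larger cost that carries its timetable, has occupancy at most $m$, and consists of at most $n$ pieces of weight $1$.

(b) Suppose that an integral plan of total weight $O(n)$ and occupancy at most $M$ carries a given timetable. Then a schedule of no larger cost on $M$ machines can be found in polynomial time. If $\lambda=0$, then $m$ machines suffice.
\end{prop}

\begin{proof}
(a) For every calibration that is used, take the smallest interval containing its jobs. Two such pieces on one machine are separated by at least $\lambda$ slots, so they do not meet the same $Z_t$.

(b) Split the plan into pieces of weight $1$. A piece $[s,e)$ meets $Z_t$ exactly when $t\in[s-\lambda,e)$. So the intervals $[s-\lambda,e)$ can be distributed among $M$ machines without overlap. Begin a calibration of cost $f([s,e))$ at time $s-\lambda$, and give the jobs of each slot to distinct pieces containing it.

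If $\lambda=0$, first shrink every piece so that it starts at a slot used by the timetable, or delete it if it contains none. Then scan the used slots from left to right. While more than $m$ pieces contain the current slot, one of them starts there. Shrink this piece so that it starts at its next used slot, or delete it if there is none. The resulting plan carries the timetable and has occupancy at most $m$.
\end{proof}

The following sets adapt the relevant times of \citet{angel}. Both have size polynomial in $n$ and $K$.

\begin{definition}
Let $\Theta=\{d_j-a\lambda-b+T: 1\le j\le n,\ 0\le a,b\le n,\ T\in\{0,T_1,\dots,T_K\}\}$. Let $\Phi$ be the set of integers within distance $3n$ of $\Theta\cup\{r_1,\dots,r_n\}$.
\end{definition}

\begin{prop}\label{prop:times}
Some optimal schedule executes all jobs in slots of $\Theta$.
\end{prop}

\begin{proof}
In an optimal schedule, fix the sequence of jobs on each machine, its division into calibrations, and their types. The slots $t_j$ of the jobs then give a schedule of the same cost whenever $r_j\le t_j\le d_j-1$ and
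\begin{itemize}
\item $t_i\le t_j-1$ if $j$ immediately follows $i$ in the same calibration,
\item $t_i\le t_j-1-\lambda$ if $j$ immediately follows $i$ on its machine, in a new calibration,
\item $t_j\le t_i+T-1$ if $i\ne j$ are the first and the last job of a calibration of length $T$.
\end{itemize}
Take an integer solution that maximizes $\sum_jt_j$. For every tight constraint of this list, draw an arc from the job on its left side to the job on its right side. From every job we can reach a job $j$ with $t_j=d_j-1$, since otherwise all reachable jobs could be delayed by one slot. A simple path uses at most one arc of the third kind: after such an arc it cannot leave that calibration without revisiting its last job. Adding the at most $n-1$ equalities along the path gives an element of $\Theta$.
\end{proof}

Let $x^*$ be the plan that Proposition~\ref{prop:plans}(a) gives for this schedule. It costs $\OPT$, and the first and last slots of its pieces lie in $\Theta$.

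We also need a standard rounding fact; compare the two-way rounding of \citet{knuth}.

\begin{prop}\label{prop:round}
The weights of any plan can be rounded, each to its floor or its ceiling, so that the cost does not increase and, for every interval $Z$ of slots, the weight of the pieces meeting $Z$ changes by less than $2$.
\end{prop}

\begin{proof}
The sets $\{[s,e):s\le t\}$ form a chain, and so do the sets $\{[s,e):e\le t\}$. The incidence matrix of the union of two laminar families is totally unimodular \citep[Theorem~41.11]{schrijver}. Require the weight of each piece, and of each of these sets, to lie between the floor and the ceiling of its present value. This defines an integral polytope containing the plan, so some integral vertex costs no more. The weight meeting $\{t,\dots,t'\}$ is the weight with $s\le t'$ minus the weight with $e\le t$, and each term changes by less than $1$.
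\end{proof}

\subsection*{A well-structured plan}

Fix an integer $C\ge2$, and let
\[
\delta=2^{-C},\qquad D=C+6,\qquad h=2^D=64/\delta,\qquad \kappa=\lceil\log_2n\rceil .
\]
Scale the costs so that the most expensive piece of $x^*$ costs $n$. The algorithm will try the at most $K$ possible scalings. For $k\ge0$, let $L_k$ be the largest length of a type of cost at most $2^k$. Put $L_k=0$ if there is no such type or if $k<0$. Let
\[
a_k=\max\{1,\min\{L_k,n\}\},\qquad g_k=a_{k-C}.
\]
The \emph{class} $k(J)\in\{0,\dots,\kappa\}$ of a piece $J$ of $x^*$ is the least $k\ge0$ with $f(J)\le2^k$. The length of $J$ is at most $L_{k(J)}$. Since $\OPT\ge n$,
\begin{equation}\label{eq:nominal}
\sum_{J\in x^*}2^{k(J)}\le2\,\OPT+n\le3\,\OPT .
\end{equation}
Pieces derived from $J$ will inherit its class. A piece of class $k$ is \emph{aligned} if both its endpoints are multiples of $g_k$.

\begin{prop}\label{prop:structure}
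There are a plan $\tilde x$ and functions $\Lambda_0\ge\dots\ge\Lambda_\kappa$ from slots to $\{0,\dots,\kappa\}$ with the following properties. Every piece of $\tilde x$ has a class $k$ and a level $\ell$, both in $\{0,\dots,\kappa\}$, and its weight is $2^\ell$. Moreover:
\begin{enumerate}
\item[(a)] The plan $\tilde x$ carries a timetable. It has cost at most $(1+20\delta)\OPT$, occupancy at most $(1+21\delta)m$ and total weight at most $6n$. If $m<h$, its cost is $\OPT$.
\item[(b)] Every endpoint of a piece is within distance $n$ of $\Theta$.
\item[(c)] Every slot lies in at most $25h$ pieces of each level.
\item[(d)] A piece of class $k$ and level $\ell$ has length at most $L_k$, and $|\ell-\Lambda_k(t)|\le2$ for each of its slots $t$.
\item[(e)] Every slot lies in at most $25h(D+2)$ pieces that are not aligned.
\item[(f)] If $p$ is an endpoint of a long piece of level $\ell$, then every long piece that contains a slot within distance $2n$ of $p$ has level at most $\ell+D+5$.
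\end{enumerate}
\end{prop}

\begin{proof}
If $m<h$, take $\tilde x=x^*$ with all levels and all $\Lambda_k$ equal to $0$. Now assume $m\ge h$, and let $\ell^*=\lfloor\log_2(m/h)\rfloor$. We construct $\tilde x$ in four steps.

\medskip\noindent\textbf{Step 1: a fractional reserve.}
For every piece $J$ of $x^*$, with start $s$ and class $k$, and for every $i\in\mathbb Z$, the $i$-th \emph{copy} of $J$ is the piece $[s+iL_k,\,s+(i+1)L_k)$. It has class $k$ and weight $2^{-|i|}$. The copies of $J$ tile the line and have total weight $3$. Let $W_k(t)$ be the weight of the copies of class at least $k$ that contain slot $t$. These copies have length at least $L_k$, so
\begin{equation}\label{eq:smooth}
|t-t'|\le L_k\quad\Longrightarrow\quad W_k(t')\le2W_k(t).
\end{equation}

Keep the finitely many copies that meet $\Theta$. Lower their weights to obtain a plan $y$ of minimum total weight subject to
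\[
c_y(t)\ge\min\{W_0(t),m\}\qquad\text{for all }t\in\Theta .
\]
Every piece of positive weight in $y$ contains a slot of $\Theta$ at which this constraint is tight. So if such a piece contains a slot $t$, it contains the nearest tight slot on one of the two sides of $t$, possibly $t$ itself. Hence $c_y\le2m$ everywhere. Let $z=x^*+\delta y$, where the pieces of the two plans are kept distinct. Then $c_z\le2m$.

\medskip\noindent\textbf{Step 2: levels.}
Let $\Lambda_k(t)$ be the largest $\ell\ge1$ with $h2^\ell\le\min\{W_k(t),m\}$, or $0$ if there is none. These functions are non-increasing in $k$ and at most $\ell^*\le\kappa$. By \eqref{eq:smooth}, $\Lambda_k$ changes by at most $1$ over a distance of at most $L_k$. Also,
\begin{equation}\label{eq:upper}
\Lambda_k(t)<\ell^*\quad\Longrightarrow\quad W_k(t)<h2^{\Lambda_k(t)+1}.
\end{equation}
A piece $I$ of $z$ with start $s$ and class $k$ gets the \emph{level} $\ell(I)=\Lambda_k(s)$ and the \emph{reach} $N(I)=[s-L_k,s+2L_k)$. Thus
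\begin{equation}\label{eq:level}
|\ell(I)-\Lambda_k(t)|\le1\ \text{ for }t\in I,\qquad |\ell(I)-\Lambda_k(t)|\le2\ \text{ for }t\in N(I).
\end{equation}
We use the following two bounds, valid for every slot $t$.
\begin{itemize}
\item[(R1)] The pieces of $z$ of class at least $k$ whose reach contains $t$ weigh at most $3W_k(t)$.
\item[(R2)] If $\ell\le\ell^*-3$, the pieces of $z$ of level at most $\ell$ whose reach contains $t$ weigh at most $24h2^\ell$.
\end{itemize}
For (R1), suppose that $t$ lies in the $i$-th copy of $J$, so that $J$ contributes $\omega=2^{-|i|}$ to $W_k(t)$. The reach of $J$ contains $t$ only if $|i|\le1$, and then $J$ weighs at most $2\omega$. The reach of a copy of $J$ contains $t$ only if its index is $i-1$, $i$ or $i+1$. These copies weigh at most $\frac72\delta\omega\le\omega$ in $z$. For (R2), let $k$ be the smallest class among the pieces in question. By \eqref{eq:level}, $\Lambda_k(t)\le\ell+2<\ell^*$. Now apply \eqref{eq:upper} and (R1).

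\medskip\noindent\textbf{Step 3: trimming and aligning.}
A piece $I$ of $z$ is \emph{visible} at a slot $t\in I$ if $\Lambda_0(t)\le\ell(I)+D$. It is \emph{buried} if it is not visible at some slot that it contains. A buried piece has level at most $\ell^*-D-1$.

Shrink every piece $I$ of $z$ to the smallest interval $[s,e)$ containing all slots of $\Theta$ at which $I$ is visible. Delete $I$ if there is no such slot. If $I$ is buried and its class $k$ has $g_k>1$, do the following in addition. Round $s$ down and $e$ up to multiples $\bar s$ and $\bar e$ of $g_k$, and cut $[\bar s,\bar e)$ at $\bar s+g_k$ and at $\bar e-g_k$. This gives one or two \emph{cells} of length $g_k$ and possibly a middle piece contained in $[s,e)$. All of them are aligned.

The resulting pieces inherit the weight, class and level of their parent $I$. Since $g_k\le L_k$, they lie in $N(I)$ and have length at most $L_k$. Call the new plan $z'$.

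At every slot, the pieces of level $\ell$ of $z'$ weigh at most $24h2^\ell$. For $\ell\le\ell^*-3$ this is (R2). For $\ell\ge\ell^*-2$ no piece was extended, so the weight is at most $2m<16h2^\ell$.

\medskip\noindent\textbf{Step 4: rounding.}
For each level $\ell$ separately, divide the weights in $z'$ by $2^\ell$ and apply Proposition~\ref{prop:round}. Replace a piece whose rounded weight is $i$ by $i$ pieces of weight $2^\ell$. This gives $\tilde x$.

\medskip\noindent\textbf{We first prove (b)--(f).}
Property (c) follows from $24h+2\le25h$, and (d) follows from \eqref{eq:level}. Every endpoint produced in Step 3 is within distance $g_k\le n$ of a slot of $\Theta$ at which the parent is visible. This gives (b).

A piece that is not aligned is contained in its parent, and that parent is not buried. If the piece contains $t$, its level therefore lies between $\Lambda_0(t)-D$ and $\Lambda_0(t)+1$. With (c), this gives (e).

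For (f), take a slot $\tau$ with $|\tau-p|\le n$ and $\Lambda_0(\tau)\le\ell+D$. Suppose that a long piece of class $k$ contains a slot $t$ with $|t-p|\le2n$. Then $|t-\tau|\le3n<3L_k$. So its level is at most $\Lambda_k(t)+2\le\Lambda_k(\tau)+5\le\ell+D+5$.

\medskip\noindent\textbf{We next prove that $\tilde x$ carries a timetable.}
By Proposition~\ref{prop:times}, it suffices to show that $c_{\tilde x}(t)\ge c_{x^*}(t)$ for $t\in\Theta$. Let $\mu=\min\{W_0(t),m\}$ and $\Lambda=\Lambda_0(t)$.

Suppose that $\mu<h/2$. Then $\Lambda=0$, and by \eqref{eq:smooth} every piece of $x^*$ containing $t$ has level $0$. Each of them is visible at $t$, so it leaves in $z'$ a piece of weight $1$ and level $0$ that contains $t$. Step 4 does not change these pieces.

Suppose that $\mu\ge h/2$. Then $\mu\ge h2^\Lambda/2$, and so
\[
c_z(t)\ge c_{x^*}(t)+\delta\mu\ge c_{x^*}(t)+32\cdot2^\Lambda .
\]
Step 3 removes $t$ only from pieces of level at most $\Lambda-D-1$. By (R2), these weigh at most $24h2^{\Lambda-D-1}=12\cdot2^\Lambda$. By \eqref{eq:level}, all pieces of $z'$ containing $t$ have level at most $\Lambda+2$. So Step 4 loses less than $2\sum_{\ell\le\Lambda+2}2^\ell<16\cdot2^\Lambda$. The reserve covers both losses.

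\medskip\noindent\textbf{We now bound the cost and the total weight.}
A copy of class $k$ costs at most $2^k$. By \eqref{eq:nominal}, $\cost(z)\le(1+9\delta)\OPT$, and the weighted sum of $2^k$ over the pieces of $z$ is at most $(3+9\delta)\OPT$. A cell of class $k$ has length $g_k\le L_{k-C}$, so it costs at most $\delta2^k$. Shrinking and rounding do not increase the cost. As $\delta\le1/4$,
\[
\cost(\tilde x)\le\bigl(1+9\delta+2\delta(3+9\delta)\bigr)\OPT\le(1+20\delta)\OPT .
\]
Step 4 changes the weight meeting any interval by less than $2\sum_{\ell\le\ell^*}2^\ell\le4m/h$. Hence the total weight is at most $3(1+3\delta)n+4m/h\le6n$.

\medskip\noindent\textbf{Finally, we bound the occupancy.}
Fix $Z=Z_t$. We first claim that
\begin{equation}\label{eq:short}
\text{the copies of length at most $\lambda$ that meet $Z$ weigh at most $10m$,}
\end{equation}
where copies are counted with their original weights $2^{-|i|}$. If the $i$-th copy of $J$ is one of them, then $J$ starts in $(t-(i+1)\lambda,\,t+\lambda]$ when $i\ge0$, and in $(t,\,t+(|i|+1)\lambda]$ when $i<0$. At most $m$ pieces of $x^*$ start in any $\lambda$ consecutive slots. So the weight is at most $\sum_{i\in\mathbb Z}2^{-|i|}(|i|+2)m=10m$, as claimed.

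A longer copy that meets $Z$ contains $t$ or $t+\lambda$. Since $c_y\le2m$, we get $o_y(t)\le14m$ and $o_z(t)\le(1+14\delta)m$.

Step 3 can increase the occupancy at $t$ only through buried pieces whose reach meets $Z$. By (R2), those whose reach contains $t$ or $t+\lambda$ weigh at most $48h2^{\ell^*-D-1}\le24m/h$. Let $\mathcal B$ be the set of the others. Their reach lies inside $Z$, so their classes $k$ satisfy $L_k\le\lambda$.

Repeat the following until $\mathcal B$ is empty. Choose a piece $I\in\mathcal B$ of smallest class $k$, and a slot $\tau\in I$ at which $I$ is not visible. Remove from $\mathcal B$ all pieces whose reach contains $\tau$.

In one round, with $\ell=\ell(I)$, we have $W_0(\tau)\ge h2^{\ell+D+1}$. By \eqref{eq:level} and \eqref{eq:upper}, $W_k(\tau)<h2^{\ell+2}$. Hence $W_k(\tau)\le\frac2hW_0(\tau)$. By (R1), the removed weight is at most
\[
3W_k(\tau)\le\frac{12}{h}\bigl(W_0(\tau)-W_k(\tau)\bigr).
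\]
The difference on the right is the weight of the copies of class less than $k$ that contain $\tau$. We charge the round to these copies. They have length at most $\lambda$ and meet $Z$.

No copy is charged twice. Indeed, let a later round choose $I'$, $k'$ and $\tau'$. Since $I'$ was not removed earlier, $\tau\notin N(I')$, and so $|\tau-\tau'|>L_{k'}$. A copy of class less than $k'$ cannot contain both slots. By \eqref{eq:short}, the initial weight of $\mathcal B$ is therefore at most $120m/h$.

Each buried piece produces at most three pieces. Including the rounding error, we obtain
\[
o_{\tilde x}(t)\le(1+14\delta)m+\bigl(3(24+120)+4\bigr)\frac mh\le(1+21\delta)m. \qedhere
\]
\end{proof}

\subsection*{Describing a cut}

The dynamic program will take the pieces that cross a cut from the following family. We identify a piece of integer weight $i$ with $i$ identical intervals. Let $E=50h(D+4)$.

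\begin{definition}\label{def:lists}
Let $A\subseteq\Phi$ with $|A|\le3$. The family $\cL(A)$ consists of the multisets of intervals, with endpoints in $\Phi\cup\{-\infty,+\infty\}$, that can be formed as follows.
\begin{enumerate}
\item Take at most $E$ arbitrary intervals, each with a multiplicity $2^\ell$, where $0\le\ell\le\kappa$.
\item Choose integers $\kappa\ge b_0\ge\dots\ge b_\kappa\ge0$. For every $k$, add at most $125h$ intervals whose finite endpoints are multiples of $g_k$ within distance $2a_k$ of $A$. Each has a multiplicity $2^\ell$, where $\ell\ge0$ and $|\ell-b_k|\le2$.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:count}
The family $\cL(A)$ has size $(nK)^{O(hD)}$ and can be listed within that time.
\end{prop}

\begin{proof}
The first item offers $(nK)^{O(E)}$ choices. There are at most $4^{\kappa+1}=O(n^2)$ monotone sequences $(b_k)$. An endpoint for class $k$ has at most $2+3(4a_k/g_k+1)\le17a_k/g_k$ possible values. So for a given sequence, the second item offers at most
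\[
\prod_{k=0}^{\kappa}\Bigl(1+5\,(17a_k/g_k)^2\Bigr)^{125h}\le2^{O(\kappa h)}\Bigl(\prod_{k=0}^{\kappa}\frac{a_k}{a_{k-C}}\Bigr)^{250h}
\]
choices. The last product telescopes to at most $n^C$.
\end{proof}

The occupancy at a slot depends on pieces that start up to $\lambda$ slots later, and these need not cross any nearby cut. We control it with a separate counter. Let
\[
M_0=\lfloor(1+21\delta)m\rfloor,\qquad\beta=\max\{1,\lfloor\delta m\rfloor\},\qquad M=M_0+\beta-1\le(1+22\delta)m .
\]
Consider an integral plan with endpoints in $\Phi$. An automaton \emph{reads} it from left to right as follows. For each pair $u<v$ of consecutive elements of $\Phi$, it receives the weight of the pieces starting at $u$ and the weight of the pieces ending at $v$. It then moves from its state at $u$ to a state at $v$, or it rejects.

\begin{prop}\label{prop:counter}
There is a deterministic automaton with $(nK)^{O(h)}$ states, and with transitions computable in polynomial time, that has the following properties. It accepts every plan of total weight at most $6n$ and occupancy at most $M_0$. Every plan that it accepts has total weight at most $6n$ and occupancy at most $M$.
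\end{prop}

\begin{proof}
Let $X(t)$ and $Y(t)$ be the weights of the pieces $[s,e)$ with $s\le t$ and with $e\le t$. The occupancy at $t$ is $X(t+\lambda)-Y(t)$. Its maximum is attained when $t+\lambda$ is the start of a piece. The automaton tests, at every $u$, that $X(u)\le6n$ and
\[
X(u)-\beta\lfloor Y(u-\lambda)/\beta\rfloor\le M .
\]
The left side exceeds the occupancy at $u-\lambda$ by an amount between $0$ and $\beta-1$. This gives both properties.

Let $e_1\le e_2\le\cdots$ be the ends of the pieces, with multiplicity. The state at $u$ stores $u$, $X(u-1)$, $Y(u)$, and the times $e_{i\beta}$ for the largest $\lfloor M/\beta\rfloor+1$ indices $i\ge1$ with $i\beta\le Y(u)$, or for all such indices if there are fewer. Let $i=\lceil(X(u)-M)/\beta\rceil$. The displayed test holds exactly when $i\le0$, or when $i\beta\le Y(u)$ and $e_{i\beta}\le u-\lambda$. Since $X(u)\ge Y(u)$, the time needed here is among those stored. Finally, $M/\beta=O(h)$.
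\end{proof}

\subsection*{The dynamic program}

Let $u<v$ be in $\Phi$. If an interval meets $[u,v)$ and is not contained in it, its \emph{trace} on $[u,v)$ is obtained by replacing a start smaller than $u$ by $-\infty$, and an end larger than $v$ by $+\infty$. Other intervals have no trace. Let $S(j,u,v)=\{i\le j: u\le r_i<v\}$.

\begin{definition}
An \emph{entry} is a tuple $(j,u,v,q,B,\rho,\rho')$. Here $0\le j\le n$, the times $u<v$ are in $\Phi$, $0\le q\le m$, and $\rho,\rho'$ are states of the automaton at $u$ and at $v$. The multiset $B$ consists of traces on $[u,v)$ and is a sum of two members of $\cL(\{u,v\})$.

A \emph{solution} of the entry consists of an integral plan $x$, whose pieces lie in $[u,v)$ and have endpoints in $\Phi$, and of a slot in $[r_i,d_i)\cap[u,v)$ for every job $i\in S(j,u,v)$, such that:
\begin{itemize}
\item when $q$ dummy jobs are added to slot $v-1$, every slot $t\in[u,v)$ holds at most $\min\{m,c_{x+B}(t)\}$ jobs;
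\item on reading the finite endpoints of $x+B$, the automaton moves from $\rho$ to $\rho'$ without rejecting.
\end{itemize}
The cost of the solution is $\cost(x)$.
\end{definition}

We compute a value $F$ for every entry. Minima over empty sets are $+\infty$, and so are the values of tuples that are not entries.

The initialization concerns the entries with $j=0$ and with $u,v$ consecutive in $\Phi$. Here $F$ is the minimum cost of a solution. The only possible piece is $[u,v)$, and we try every weight from $0$ to $6n$.

For every other entry, $F(j,u,v,q,B,\rho,\rho')$ is the minimum over the following cases.
\begin{description}
\item[Case 1: job $j$ is not involved.] If $j\ge1$ and $r_j\notin[u,v)$, take $F(j-1,u,v,q,B,\rho,\rho')$.
\item[Case 2: job $j$ takes the last slot.] If $j\ge1$ and $u\le r_j<v\le d_j$, take $F(j-1,u,v,q+1,B,\rho,\rho')$.
\item[Case 3: a cut.] Choose $w\in\Phi$ with $u<w<v$, a state $\rho''$ at $w$, and a multiset $G\in\cL(\{u,w,v\})$ of pieces that lie in $[u,v)$ and cross $w$. Let $B_1$ and $B_2$ be the traces of $B+G$ on $[u,w)$ and on $[w,v)$. Take
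\[
\cost(G)+F(j,u,w,0,B_1,\rho,\rho'')+F(j,w,v,q,B_2,\rho'',\rho').
\]
\end{description}
Each case decreases $j$ or shortens the interval. The objective is
\[
F^*=\min_{\rho'}F(n,\min\Phi,\max\Phi,0,\emptyset,\rho_0,\rho'),
\]
where $\rho_0$ is the initial state.

\begin{prop}\label{prop:dp}
If $F^*$ is finite, the table yields a timetable and an integral plan of cost $F^*$ that carries it and is accepted by the automaton. If the instance is feasible on $m$ machines and the costs are scaled as in Proposition~\ref{prop:structure}, then $F^*\le\cost(\tilde x)$.
\end{prop}

\begin{proof}
\textbf{Feasibility.} We show by induction that every finite value $F$ is the cost of a solution of its entry. This is clear for the initialization and for Case 1. In Case 2, job $j$ replaces a dummy job. In Case 3, take $G$ together with the two solutions. The set $S(j,u,v)$ is the disjoint union of $S(j,u,w)$ and $S(j,w,v)$. No member of $B+G$ is contained in one of the two parts. So on each part, the traces give the same coverage and the same input to the automaton as $B+G$ does.

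\medskip\noindent\textbf{Optimality.}
We first fix a timetable $\sigma$. Call slot $t$ \emph{full} if it holds $\min\{m,c_{\tilde x}(t)\}$ jobs. For $j=1,\dots,n$, put job $j$ in the first slot $\sigma(j)\ge r_j$ that is not full.

All deadlines are met. Otherwise, consider the first job $j$ that finds its whole window full. Let $a\ge\min_ir_i$ be smallest such that all slots of $[a,d_j)$ are full at that moment. The jobs in these slots are released at time $a$ or later and have deadlines at most $d_j$. Together with $j$ they exceed the capacity of $[a,d_j)$. This contradicts Proposition~\ref{prop:structure}(a).

Call a time $w$ \emph{$j$-clean} if $\sigma(i)<w$ for all $i\le j$ with $r_i<w$. We need two facts.
\begin{itemize}
\item[(C1)] The time $\sigma(j)+1$ is $j$-clean and lies in $\Phi$.
\item[(C2)] Within distance $2n$ of every endpoint of a long piece of $\tilde x$ there is an $n$-clean time of $\Phi$.
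\end{itemize}
For (C1), slot $\sigma(j)$ was not full before job $j$ was placed, so no earlier job passed over it. Let $t\ge r_j$ be smallest such that the slots $t,\dots,\sigma(j)$ all have positive coverage. Then $t$ is $r_j$ or the start of a piece. Each of these slots holds a job, so $\sigma(j)+1-t\le n$, and Proposition~\ref{prop:structure}(b) gives $\sigma(j)+1\in\Phi$. For (C2), one of the $n+1$ slots of the piece nearest to the endpoint holds no job. That slot is never full, so its right end is $n$-clean. It is within distance $n+1\le2n$ of the endpoint, and hence within distance $3n$ of $\Theta$.

We now describe a tree of applications of the recurrence. In a node with interval $[u,v)$, we let $B$ consist of the traces of $\tilde x$, and we let $\rho,\rho'$ be the states reached on reading $\tilde x$. In a cut at $w$, we let $G$ consist of the pieces of $\tilde x$ that lie in $[u,v)$ and cross $w$. We maintain the invariant that $v$ is $j$-clean and that $q$ is at most the number of jobs $i>j$ with $\sigma(i)=v-1$. It holds at the root.

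Call a time $p$ \emph{deep} in $[u,v)$ if $u+2n<p<v-2n$. A time that is deep in an interval is deep in every larger interval. The tree is built in two phases.

\emph{Phase 1.} Here $j=n$ and $q=0$. Suppose that some long piece has an endpoint that is deep in the current interval $[u,v)$. Choose such a piece of smallest level $\ell$, and let $p$ be its deep endpoint. By (C2) there is an $n$-clean $w\in\Phi$ with $|w-p|\le2n$, and then $u<w<v$. Cut at $w$, and continue in both parts.

\emph{Phase 2.} Now no long piece has an endpoint that is deep in the current interval. Let $j\ge1$. If $r_j\notin[u,v)$, use Case 1. Otherwise $u\le\sigma(j)<v$, because $v$ is $j$-clean. If $\sigma(j)=v-1$, use Case 2. If $\sigma(j)<v-1$, cut at $\sigma(j)+1$, which keeps the invariant by (C1). Once $j=0$, cut at the remaining times of $\Phi$ in any order.

At a leaf, the pieces of $\tilde x$ equal to $[u,v)$ form a solution. This follows from the invariant on $q$ and from the fact that the automaton accepts $\tilde x$. Every piece of $\tilde x$ is paid for exactly once, at the first cut that it crosses or at a leaf. It remains to check that all multisets $G$ and $B$ in the tree belong to the permitted families.

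Consider a cut at $w$ in a node $[u,v)$. Call a piece crossing $w$ \emph{exceptional} if it is not aligned, or if it is long and has an endpoint that is deep in $[u,v)$. A piece crossing $w$ contains slot $w$. By Proposition~\ref{prop:structure}(e), at most $25h(D+2)$ of these pieces are not aligned. In Phase 2 there are no other exceptional pieces. In Phase 1 the others have level at least $\ell$, by the choice of $\ell$, and level at most $\ell+D+5$, by (f). By (c), there are at most $25h(D+6)$ of them. So at most $E$ pieces are exceptional, and the first item of Definition~\ref{def:lists} accommodates them.

For the remaining pieces crossing $w$, put $b_k=\Lambda_k(w)$. By (c) and (d), at most $125h$ of them have class $k$, and their levels are within $2$ of $b_k$. They are aligned. If such a piece is not long, its length is at most $a_k$, so its endpoints are within distance $a_k$ of $w$. If it is long, then $a_k=n$, and each of its endpoints that lies in $[u,v]$ is within distance $2a_k$ of $u$ or $v$. Hence $G\in\cL(\{u,w,v\})$.

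Now let $[u',v')\subseteq[u,v)$ be a later node with $w\in\{u',v'\}$. A time that is not deep in $[u,v)$ is not deep in $[u',v')$. The same argument therefore shows that the traces on $[u',v')$ of any set of pieces crossing $w$ form a member of $\cL(\{u',v'\})$. Every piece with a trace on a node crosses one of its two ends. Each end is an earlier cut, or an end of the root, which no piece crosses. So $B$ is a sum of two members of $\cL(\{u',v'\})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ be the largest power of $2$ that is at most $\varepsilon/22$. Then $h=O(\varepsilon^{-1})$, $D=O(\log\varepsilon^{-1})$ and $M\le(1+\varepsilon)m$. Run the dynamic program for each of the $K$ scalings, and keep the plan that is cheapest in the original costs. By Propositions~\ref{prop:count} and~\ref{prop:counter}, the number of entries and the number of choices per entry are $(nK)^{O(hD)}$.

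If all values $F^*$ are infinite, Proposition~\ref{prop:dp} shows that there is no schedule on $m$ machines. Otherwise, Propositions~\ref{prop:dp}, \ref{prop:counter} and~\ref{prop:plans}(b) give a schedule on $M$ machines, and on $m$ machines if $\lambda=0$. If the instance is feasible on $m$ machines, this schedule costs at most $\cost(\tilde x)\le(1+\varepsilon)\OPT$. This proves (i) and (ii).

For (iii), take $\varepsilon=1/(2m)$. Then $M=m$, so any schedule found uses at most $m$ machines. Moreover $m<h$, so $\cost(\tilde x)=\OPT$ by Proposition~\ref{prop:structure}(a).
\end{proof}

\section{Conclusion}

For unit-time jobs, the model with many calibration types and a common activation length can be solved in polynomial time on any fixed number of machines. On an arbitrary number of machines, the case $\lambda=0$ is strongly NP-hard and has a PTAS. For general $\lambda$, feasibility is already NP-complete, and an $\varepsilon$ fraction of extra machines is enough to come within a factor $1+\varepsilon$ of the optimal cost.

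Our reductions use either many types or a positive activation length, so they do not address the exact complexity of the case $K=1$, $\lambda=0$. We also do not determine how far the $\varepsilon m$ extra machines can be reduced, or whether the exponent of the running time can be made independent of $\varepsilon$. Natural next cases are preemptive jobs of arbitrary length on parallel machines, and activation lengths that depend on the type.

\begin{thebibliography}{99}

\bibitem[Angel et~al.(2021)]{angel}
E.~Angel, E.~Bampis, V.~Chau, V.~Zissimopoulos. Calibrations scheduling with arbitrary lengths and activation length. \emph{Journal of Scheduling} 24(5):459--467, 2021. arXiv:1507.02808.

\bibitem[Baptiste(2006)]{baptiste}
P.~Baptiste. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In \emph{SODA}, 2006.

\bibitem[Bender et~al.(2013)]{bender}
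M.~A. Bender, D.~P. Bunde, V.~J. Leung, S.~McCauley, C.~A. Phillips. Efficient scheduling to minimize calibrations. In \emph{SPAA}, pages 280--287, 2013.

\bibitem[Chau et~al.(2017)]{chau17}
V.~Chau, M.~Li, S.~McCauley, K.~Wang. Minimizing total weighted flow time with calibrations. In \emph{SPAA}, 2017.

\bibitem[Chau et~al.(2019)]{chau19}
V.~Chau, S.~Feng, M.~Li, Y.~Wang, G.~Zhang, Y.~Zhang. Weighted throughput maximization with calibrations. In \emph{WADS}, 2019.

\bibitem[Chen et~al.(2019)]{chen19}
L.~Chen, M.~Li, G.~Lin, K.~Wang. Approximation of scheduling with calibrations on multiple machines (brief announcement). In \emph{SPAA}, 2019.

\bibitem[Chen et~al.(2020)]{chen20}
H.~Chen, V.~Chau, L.~Chen, G.~Zhang. Scheduling many types of calibrations. In \emph{AAIM}, 2020.

\bibitem[Chen et~al.(2024)]{chen24}
L.~Chen, Y.~Gao, M.~Li, G.~Lin, K.~Wang. Revisit the scheduling problem with calibrations. In \emph{ISAAC}, LIPIcs 322, article 20, 2024.

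\bibitem[Chen and Zhang(2022)]{chenzhang}
Z.~Chen, J.~Zhang. Online scheduling of time-critical tasks to minimize the number of calibrations. \emph{Theoretical Computer Science}, 2022.

\bibitem[Demaine et~al.(2007)]{demaine}
E.~D. Demaine, M.~Ghodsi, M.~Hajiaghayi, A.~S. Sayedi-Roshkhar, M.~Zadimoghaddam. Scheduling to minimize gaps and power consumption. In \emph{SPAA}, 2007.

\bibitem[Fernandez de la Vega and Lueker(1981)]{vega}
W.~Fernandez de la Vega, G.~S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1(4):349--355, 1981.

\bibitem[Fineman and Sheridan(2015)]{fineman}
J.~T. Fineman, B.~Sheridan. Scheduling non-unit jobs to minimize calibrations. In \emph{SPAA}, 2015.

\bibitem[Garey and Johnson(1979)]{garey}
M.~R. Garey, D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem[Knuth(1995)]{knuth}
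D.~E. Knuth. Two-way rounding. \emph{SIAM Journal on Discrete Mathematics} 8(2):281--290, 1995.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
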